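\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\bx}{\bar x}
\newcommand{\bc}{\bar c}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\dom}{{\rm dom}\,}
\newcommand{\Int}{{\rm int}\,}
\renewcommand\theenumi{\roman{enumi}}
\renewcommand\labelenumi{\rm(\theenumi)}
\def\lsc{lower semicontinuous}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{\itshape Smooth Variational Principles with One and Two Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The perturbation in the Ekeland variational principle is one translate of a nonsmooth function, while in the Borwein--Preiss principle it is an infinite series of translates of a smooth one.
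This article determines how many translates of a fixed smooth function are needed.
One G\^ateaux smooth term suffices if and only if the Banach space is a subspace of a weakly compactly generated space; in particular, it suffices in every separable space.
One Fr\'echet smooth term suffices if and only if the space is reflexive.
Two terms suffice in every space with a smooth norm.
Moreover, every space with a Fr\'echet smooth norm has an equivalent Fr\'echet smooth norm for which the conventional Borwein--Preiss series can be replaced by a sum of five terms.
The principles extend to vector-valued functions.
\end{abstract}

\noindent{\small\textbf{AMS Subject Classification:} 49J52; 49J53; 46B20; 46B26}

\section{Introduction}

A variational principle trades an approximate minimizer of a \lsc\ function for an exact minimizer of a slightly perturbed one.
Its usefulness depends on how simple and how regular the perturbation is.

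In the \emph{Ekeland variational principle} \cite{Eke74}, the perturbation is a single translate of a multiple of the norm, and it has a corner at the minimizer.
Borwein and Preiss \cite{BorPre87} removed the corner in every Banach space with a smooth norm, at the price of an infinite series $\sum_i\de_i\|x-x_i\|^p$.
Later smooth principles \cite{DevGodZiz93.2,LoeWan01} also produce their perturbations by an infinite process.
Finite smooth perturbations are known under geometric assumptions.
One term is enough in a reflexive space with a Kadec norm \cite[Theorem~5.2]{BorPre87}, and a linear perturbation is enough for coercive functions on a space with the Radon--Nikod\'ym property \cite{Ste78}.
Neither result applies to $c_0$, $C[0,1]$ or $L_1[0,1]$.

Li and Shi \cite{LiShi00} placed the Ekeland and Borwein--Preiss principles in a common framework.
They replaced the power of the norm by a ``gauge-type'' function and allowed all but finitely many $\de_i$ to vanish.
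Kruger, Plubtieng and Seangwattana refined this theorem \cite{KruPluSea1} and extended it to vector-valued functions \cite{KruPluSea2}.
In the finite case, however, the last centre depends on the point with which the minimizer is compared.
A fixed perturbation results when the gauge-type function satisfies the triangle inequality, which rules out smoothness (cf.\ Remark~\ref{R}.1).
This leaves the question whether a smooth gauge-type function can give a principle with finitely many terms, and with how many.

This article answers the question for translation invariant gauge-type functions in all Banach spaces with a smooth norm.
The least number of terms is always one or two.
It is one exactly for the subspaces of weakly compactly generated spaces in the G\^ateaux case, and exactly for the reflexive spaces in the Fr\'echet case (Corollary~\ref{count}).
To our knowledge, only the sufficiency of reflexivity was known.

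The article is organized as follows.
Section~\ref{S2} contains the definitions and the quoted results.
Section~\ref{S3} is devoted to the one-term principle.
It is established in Theorem~\ref{main}, with a convex perturbation uniformly close to that of Ekeland, and Theorem~\ref{converse} shows that it holds in no other spaces.
The two-term principle is proved in Section~\ref{S4}.
In Section~\ref{S5}, we return to powers of the norm and show that the Borwein--Preiss series becomes finite after a Fr\'echet smooth renorming.
The final Section~\ref{S6} contains corollaries, including the vector versions, and several remarks.

All spaces are real, and $X$ is a Banach space.
The closed unit balls of a space and its dual are denoted by $\B$ and $\B^*$.
We write $\N=\{1,2,\ldots\}$ and $t_+=\max\{t,0\}$.

\section{Kernels, smoothness, weak compactness}\label{S2}

A function is \emph{G\^ateaux (Fr\'echet) smooth} if it is G\^ateaux (Fr\'echet) differentiable everywhere; for a norm, the origin is excepted.
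Where we write just ``smooth'', either meaning can be used throughout.
A minimizer is \emph{strong} if every minimizing sequence converges to it.

\begin{defn}
A continuous function $\varphi:X\to[0,\infty)$ is a \emph{kernel} if $\varphi(0)=0$ and $\inf_{\|x\|\ge t}\varphi(x)>0$ for all $t>0$.
\end{defn}

This means that $\rho(x,y):=\varphi(x-y)$ is a gauge-type function in the sense of \cite{LiShi00}.
The basic example is
$$b(x):=\sqrt{1+\|x\|^2}-1.$$
It is even, convex and 1-Lipschitz, and it is smooth if the norm is.
Its conjugate equals $b^*(x^*)=1-\sqrt{1-\|x^*\|^2}$ on $\B^*$ and $+\infty$ elsewhere.

\begin{defn}\label{D}
A kernel $\varphi$ is an \emph{$N$-term kernel} if, for any \lsc\ $f:X\to\R\cup\{+\infty\}$ and $x_0\in\dom f$ with $f(x_0)\le\inf f+1$, there exist $\bx,x_1,\ldots,x_N\in X$ such that
\begin{enumerate}
\item $\|\bx-x_i\|\le1$ $(i=0,\ldots,N)$;
\item $f(\bx)\le f(x_0)$;
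\item $\bx$ minimizes $f+\sum_{i=1}^N\varphi(\cdot-x_i)$.
\end{enumerate}
\end{defn}

If $f(x_0)\le\inf f+\ep$ and $\la>0$, the definition can be applied to $f(\la\,\cdot)/\ep$.
This gives the customary form of the principle, with $\|\bx-x_i\|\le\la$ and the perturbation $\ep\sum_{i=1}^N\varphi((\cdot-x_i)/\la)$.
In particular, the existence of a smooth $N$-term kernel is not affected by equivalent renorming.

We use the Borwein--Preiss principle in the following form \cite[Theorem~1]{LiShi00}, \cite[Theorem~2.5.2]{BorZhu05}.

\begin{thm}\label{BP}
Let $\varphi$ be an even kernel, $f:X\to\R\cup\{+\infty\}$ \lsc, $\ep>0$, $x_0\in\dom f$, $f(x_0)\le\inf f+\ep$ and $\de_i>0$ $(i=0,1,\ldots)$.
Then there exist points $\bx$ and $y_0=x_0,y_1,\ldots$ such that $\varphi(\bx-y_i)\le\ep/(2^i\de_0)$, the point $\bx$ minimizes $f+\sum_{i=0}^\infty\de_i\varphi(\cdot-y_i)$, and the minimal value does not exceed $f(x_0)$.
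\end{thm}

A Banach space is \emph{weakly compactly generated} (WCG) if it is the closed linear span of a weakly compact set.
Separable spaces, reflexive spaces, $c_0(\Gamma)$ and $L_1(\mu)$ with $\sigma$-finite $\mu$ are WCG.
The next two characterizations are due to Fabian, Godefroy, Montesinos and Zizler \cite{FGMZ04} and to Fabian, Montesinos and Zizler \cite{FMZ04}, respectively.

\begin{thm}\label{WCG}
Each of the following conditions holds if and only if $X$ is a subspace of a WCG space.
\begin{enumerate}
\item There is a linearly dense set $\Gamma\subset\B$ which, for any $\ep>0$, can be written as $\bigcup_{n\in\N}\Gamma_n^\ep$ so that $\{\ga\in\Gamma_n^\ep\mid|x^*(\ga)|>\ep\}$ is finite for all $n\in\N$ and $x^*\in\B^*$.
\item For any $\ep>0$, $X$ is covered by countably many bounded closed convex symmetric sets whose weak$^*$ closures in $X^{**}$ lie within distance $\ep$ of $X$.
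\end{enumerate}
\end{thm}

We also need the inequality of Simons \cite{Sim72}.

\begin{thm}\label{Sim}
Let $\{h_k\}$ be a uniformly bounded sequence of functions on a set $S$.
Suppose that $\sum_k\la_kh_k$ attains its supremum on $S$ whenever $\la_k\ge0$ and $\sum_k\la_k=1$.
Then
$$\inf_{h\in{\rm conv}\{h_k\}}\ \sup_Sh\le\sup_S\ \limsup_{k\to\infty}h_k.$$
\end{thm}

For a convex function $F$ and $\eta\ge0$, we write $x^*\in\partial_\eta F(u)$ if $F(u+h)-F(u)\ge x^*(h)-\eta$ for all $h$.
Let $F$ be continuous and G\^ateaux (Fr\'echet) differentiable at $u$, and let $u_k\to u$, $\eta_k\to0$ and $x_k^*\in\partial_{\eta_k}F(u_k)$.
Then $x_k^*\to F'(u)$ weak$^*$ (in norm).
We refer to this fact as \emph{\v Smulyan's lemma}.
Finally, a convergent series of smooth functions with summable Lipschitz constants has a smooth sum.

\section{One-term smooth variational principle}\label{S3}

The next theorem says that the tip of the cone in the Ekeland principle can be rounded, in the same way for all functions $f$.

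\begin{thm}\label{main}
Let $X$ be a subspace of a WCG space.
There is an even, convex, 1-Lipschitz, G\^ateaux smooth kernel $\varphi$ satisfying
\begin{equation}\label{near}
\|x\|-1\le\varphi(x)\le\|x\|\quad\mbox{for all}\quad x\in X
\end{equation}
and having the following property.
If $f:X\to\R\cup\{+\infty\}$ is \lsc\ and bounded below, $x_0\in\dom f$ and $0<\de_0<\de$, then there exist $\bx,x_1\in X$ such that
\begin{enumerate}
\item $f(\bx)+\de\varphi(\bx-x_1)+\de_0\varphi(x_1-x_0)\le f(x_0)$;
\item $\bx$ is a strong minimizer of $f+\de\varphi(\cdot-x_1)$.
\end{enumerate}
In particular, $\varphi(4\,\cdot)$ is a one-term kernel.
If $X$ is reflexive, then, after an equivalent renorming, $\varphi$ can be chosen Fr\'echet smooth.
\end{thm}

The kernel is constructed in the next proposition.

\begin{prop}\label{K}
Let $X$ be a subspace of a WCG space.
There is an even, convex, 1-Lipschitz, G\^ateaux smooth kernel $\varphi$ satisfying \eqref{near} and the following condition.
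\begin{itemize}
\item[\rm(K)] Let $\Delta:=\sum_{i=0}^\infty\mu_i\varphi(a_i+\cdot)$, where $\{a_i\}$ is bounded, $\mu_i>0$ and $\mu:=\sum_i\mu_i<1$.
If $\eta_k\to0$ and $x_k^*\in\partial_{\eta_k}\Delta(0)\cap\partial_{\eta_k}\varphi(v_k)$, then $\{v_k\}$ converges in norm.
\end{itemize}
\end{prop}

\begin{proof}
Take the sets from Theorem~\ref{WCG}(i).
Adding $-\Gamma_n^\ep$ to $\Gamma_n^\ep$, we can assume that they are symmetric.
Enumerate all triples $(\ep,n,m)$ with $1/\ep,n,m\in\N$ as $(\ep_s,n_s,m_s)$, $s\in\N$, and write $\Gamma_s:=\Gamma_{n_s}^{\ep_s}$.
For $x^*\in X^*$, set
\begin{equation}\label{gs}
g_s(x^*):=\sup_c\sum_{\ga\in\Gamma_s}\Bigl(c_\ga(x^*(\ga)-2\ep_s)-\frac{m_s}2c_\ga^2\Bigr),
\end{equation}
where $c$ runs over the finitely supported nonnegative families with $\sum_\ga c_\ga\le1$.
Define
$$g:=\sum_{s=1}^\infty2^{-s}g_s,\qquad \varphi(x):=\max_{x^*\in\B^*}\bigl(x^*(x)-g(x^*)\bigr).$$
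The functions $g_s$ and $g$ are nonnegative, even, convex, 1-Lipschitz and weak$^*$ \lsc, and they vanish at $0$.
Hence $\varphi$ is nonnegative, even, convex and 1-Lipschitz, it satisfies \eqref{near}, and $\varphi^*=g$ on $\B^*$.

\underline{Differentiability of $g$.}
Only those $\ga$ with $x^*(\ga)>2\ep_s$ are needed in \eqref{gs}.
Fix $x^*\in\B^*$.
On $x^*+\ep_s\B^*$, we can therefore restrict $c$ to the finite set $\{\ga\in\Gamma_s\mid x^*(\ga)>\ep_s\}$.
Then \eqref{gs} is the maximum of a strictly concave function over a fixed finite-dimensional simplex.
So the maximizer $c$ is unique, and $g_s$ is Fr\'echet differentiable at $x^*$ with $g_s'(x^*)=\sum_\ga c_\ga\ga\in\B$.
Consequently, $g$ is Fr\'echet differentiable at every point of $\B^*$, with derivative in $X$.
In particular, $g(x^*)=o(\|x^*\|)$ near $0$, which implies that $\varphi$ is a kernel.
Observe also that, if
\begin{equation}\label{large}
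m_s>\sum_{\ga\in\Gamma_s}(x^*(\ga)-2\ep_s)_+,
\end{equation}
then
\begin{equation}\label{quad}
c_\ga=\frac{(x^*(\ga)-2\ep_s)_+}{m_s},\qquad\sum_\ga c_\ga<1,\qquad g_s(x^*)=\frac1{2m_s}\sum_{\ga\in\Gamma_s}(x^*(\ga)-2\ep_s)_+^2.
\end{equation}

\underline{Smoothness of $\varphi$.}
Let $x^*,y^*\in\B^*$ be distinct.
Interchanging them if necessary, we find $\ga\in\Gamma$ with $x^*(\ga)>\max\{y^*(\ga),0\}$.
Choose $s$ such that $\ga\in\Gamma_s$, $2\ep_s<x^*(\ga)$, and \eqref{large} holds at $x^*$ and $y^*$, hence on the segment between them.
By \eqref{quad}, $g_s$ is not affine on this segment.
Thus $g$ is strictly convex on $\B^*$, all subdifferentials of $\varphi$ are singletons, and $\varphi$ is G\^ateaux smooth.

\underline{A uniform estimate.}
We claim that, for any $u\in X$ and $s\in\N$, there are $M,t_0>0$ such that, for all but finitely many $\ga\in\Gamma_s$,
\begin{equation}\label{unif}
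\varphi(u+t\ga)\le\varphi(u)+2\ep_st+Mt^2\qquad(0\le t\le t_0).
\end{equation}
Set $x^*:=\varphi'(u)$ and $v:=g'(x^*)$.
The claim involves only $\ep_s$ and $n_s$, so we can assume that \eqref{large} holds.
Let $c$ be as in \eqref{quad}, $t_0:=2^{-s}(1-\sum_\ga c_\ga)$ and $M:=2^{s-1}m_s$.
Take any $\ga\in\Gamma_s$ with $c_\ga=0$, and raise $c_\ga$ to $2^st$.
Using this family in \eqref{gs}, and the subgradient inequality for the other summands of $g$, we obtain
$$g(y^*)\ge g(x^*)+(y^*-x^*)(v)+t(y^*(\ga)-2\ep_s)-Mt^2\qquad(y^*\in\B^*).$$
Hence
$$y^*(u+t\ga)-g(y^*)\le\varphi(u)+(y^*-x^*)(u-v)+2\ep_st+Mt^2.$$
Since $x^*$ is the maximizer in the definition of $\varphi(u)$, we have $(y^*-x^*)(u-v)\le0$.
This proves \eqref{unif}.

\underline{Condition (K).}
The function $\Delta$ is $\mu$-Lipschitz and G\^ateaux smooth.
So $\|x_k^*\|\le\mu$, and $x_k^*\to x^*:=\Delta'(0)$ weak$^*$.
Fix $s$ and set $\sigma_s:=(1-\mu)\ep_s$.
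Apply \eqref{unif} to sufficiently many of the points $a_i$, and the Lipschitz estimate to the remaining ones.
This gives a finite set $F_s$ and a $t>0$ such that
$$\Delta(t\ga)-\Delta(0)\le(2\mu\ep_s+\sigma_s/2)t\qquad(\ga\in\Gamma_s\setminus F_s).$$
As soon as $\eta_k\le\sigma_st/2$, it follows that $x_k^*(\ga)\le2\ep_s-\sigma_s$ for all $\ga\in\Gamma_s\setminus F_s$.
The same bound holds for $x^*$.
Thus, if $\|w^*\|\le\sigma_s$, only $F_s$ is needed in \eqref{gs} at the points $x_k^*+w^*$ and $x^*+w^*$, and
\begin{equation}\label{loc}
\sup_{\|w^*\|\le\sigma_s}|g_s(x_k^*+w^*)-g_s(x^*+w^*)|\le\sum_{\ga\in F_s}|(x_k^*-x^*)(\ga)|\to0.
\end{equation}

Let $S\in\N$, $0<r\le\min_{s\le S}\sigma_s$ and $\|w^*\|\le r$.
Then $x_k^*+w^*\in\B^*$, and the inclusion $x_k^*\in\partial_{\eta_k}\varphi(v_k)$ gives
$$w^*(v_k)\le g(x_k^*+w^*)-g(x_k^*)+\eta_k.$$
Using \eqref{loc} for $s\le S$ and the Lipschitz estimate for $s>S$, we arrive at
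$$\limsup_{k\to\infty}\|v_k-g'(x^*)\|\le2^{1-S}+\frac1r\sup_{\|w^*\|\le r}\bigl(g(x^*+w^*)-g(x^*)-w^*(g'(x^*))\bigr).$$
Letting $r\downarrow0$ and then $S\to\infty$ shows that $v_k\to g'(x^*)$.
\end{proof}

The passage to an envelope in the next proof follows Lau \cite{Lau78} and Borwein and Preiss \cite{BorPre87}.
Condition (K) replaces reflexivity and the Kadec property.

\begin{proof}[Proof of Theorem~\ref{main}]
In the general case, take $\varphi$ from Proposition~\ref{K}.
If $X$ is reflexive, renorm it so that the norm and the dual norm are Fr\'echet smooth \cite[Chapter~VII]{DevGodZiz93}, and take $\varphi:=b$.
This kernel satisfies (K) too.
Indeed, \v Smulyan's lemma gives $x_k^*\to\Delta'(0)$ in norm, and $\|\Delta'(0)\|<1$.
Since $v_k\in\partial_{\eta_k}b^*(x_k^*)$, the same lemma applied to $b^*$ shows that $\{v_k\}$ converges.

We can assume that $\de=1$.
The function
$$\hat f(y):=\inf_{x\in X}\bigl(f(x)+\varphi(x-y)\bigr)$$
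is finite, 1-Lipschitz and bounded below, and $\hat f\le f$.
Choose $\mu_i>0$ with $\mu_0=\de_0$ and $\sum_i\mu_i<1$.
Theorem~\ref{BP}, applied to $\hat f$ with these weights, provides a point $x_1$ and a function $\Delta$ as in (K) such that
\begin{equation}\label{env}
\hat f(x_1)+\de_0\varphi(x_1-x_0)\le f(x_0),\qquad \hat f(x_1+h)+\Delta(h)\ge\hat f(x_1)+\Delta(0)\quad(h\in X).
\end{equation}
Let $\{x_1+v_k\}$ be any minimizing sequence of $f+\varphi(\cdot-x_1)$, so that $\eta_k:=f(x_1+v_k)+\varphi(v_k)-\hat f(x_1)\to0$.
Since $\hat f(x_1+h)\le f(x_1+v_k)+\varphi(v_k-h)$, we have
$$\Delta(h)-\Delta(0)\ge\varphi(v_k)-\varphi(v_k-h)-\eta_k\qquad(h\in X).$$
The left-hand side is convex in $h$ and the right-hand side is concave.
Hence a continuous affine function lies between them, and its value at $0$ belongs to $[-\eta_k,0]$.
Its linear part therefore belongs to $\partial_{\eta_k}\Delta(0)\cap\partial_{\eta_k}\varphi(v_k)$.
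By (K), $\{v_k\}$ converges.

Thus all minimizing sequences converge.
Interlacing two of them shows that they have a common limit $\bx$, which is a minimizer by lower semicontinuity.
This proves (ii), and (i) follows from \eqref{env}.

If $f(x_0)\le\inf f+1$ and $\de_0=1/2$, then (i) and \eqref{near} give $\|\bx-x_1\|+\|x_1-x_0\|\le4$.
After rescaling, $\varphi(4\,\cdot)$ is a one-term kernel.
\end{proof}

The assumptions on $X$ in Theorem~\ref{main} cannot be weakened, even if the kernel is allowed to be nonconvex and non-Lipschitz.

\begin{thm}\label{converse}
If $X$ has a G\^ateaux smooth one-term kernel $\varphi$, then $X$ is a subspace of a WCG space.
If, in addition, $\varphi$ is Fr\'echet differentiable at $0$, then $X$ is reflexive.
\end{thm}

The second step below adapts an argument of Hagler and Sullivan \cite{HagSul80}.
Inequalities of Simons' type have been used to derive reflexivity from an abundance of norm attaining functionals; cf.\ \cite{DebGodSai95,AcoRui98,JimMor98}.
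Here we need a quantitative form of that idea.

\begin{proof}
For $0<t\le1$, set $S_t:=\{x\in\B\mid\varphi(x)\le t\}$, and let $D_t$ be the closed convex hull of $S_t$.

\underline{Attainment.}
Let $\|x^*\|\le1/3$.
Apply Definition~\ref{D} to $f:=\max\{-x^*,-1\}$ and $x_0:=0$.
We have $\bx\in x_1+\B\subset3\B$, and $f=-x^*$ on $3\B$.
Hence $v:=\bx-x_1$ maximizes $x^*-\varphi$ on $\B$, and $\varphi(v)\le x^*(v)\le1$.
Thus $x^*-\varphi$ attains its supremum on $S_1$.

\underline{Weak$^*$ sequential compactness of $\B^*$.}
Let $\|x_k^*\|\le1/3$, let $A$ be the set of weak$^*$ cluster points of $\{x_k^*\}$, and set $\sigma(x):=\max_{x^*\in A}x^*(x)$.
Apply Definition~\ref{D} to $f:=\max\{-\sigma,-1\}$ and $x_0:=0$.
Then $\bx$ is a local minimizer of $\varphi(\cdot-x_1)-\sigma$.
So every $x^*\in A$ with $x^*(\bx)=\sigma(\bx)$ equals $\varphi'(\bx-x_1)$.
A subsequence along which $x_k^*(\bx)\to\sigma(\bx)$ has therefore only one cluster point, and it converges weak$^*$.

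\underline{The weak$^*$ closure of $D_t$ lies within distance $6t$ of $X$.}
Let $u^{**}$ belong to this closure and $d(u^{**},X)>\alpha>0$.
Choose inductively $e_k^*\in\B^*$ and $u_k\in D_t$ such that
$$u^{**}(e_k^*)>\alpha,\qquad e_k^*(u_n)=0\quad(n<k),\qquad e_j^*(u_k)>\alpha\quad(j\le k).$$
This is possible because the norm of $u^{**}$ on the annihilator of a finite-dimensional subspace $E\subset X$ equals $d(u^{**},E)$.
Passing to a subsequence, assume that $e_k^*\to e^*$ weak$^*$.
Then $e^*(u_n)=0$ for all $n$.
By the first step, Theorem~\ref{Sim} applies to the functions $h_k:=(e_k^*-e^*)/6-\varphi$ on $S_1$.
They converge pointwise to $-\varphi\le0$.
On the other hand, if $x^*-\varphi$ is a finite convex combination of them and $n$ is large, then
$$\sup_{S_1}(x^*-\varphi)\ge\sup_{D_t}x^*-t\ge x^*(u_n)-t\ge\alpha/6-t.$$
Hence $\alpha\le6t$.

\underline{Conclusion.}
Let $0<\ep\le1$ and $A_n:=n\bigl(D_{\ep/n}\cap(-D_{\ep/n})\bigr)$.
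The weak$^*$ closure of $A_n$ lies within distance $6\ep$ of $X$.
Since $\varphi'(0)=0$, every $x\in X$ satisfies $\pm x/n\in S_{\ep/n}$ for large $n$.
So the sets $A_n$ cover $X$, and Theorem~\ref{WCG}(ii) applies.
If $\varphi$ is Fr\'echet differentiable at $0$, then $\B\subset A_n$ for some $n$.
By Goldstine's theorem, the unit ball of $X^{**}$ lies within distance $6\ep$ of $X$.
As $\ep$ is arbitrary, $X$ is reflexive.
\end{proof}

\section{Two-term smooth variational principle}\label{S4}

A second term removes all restrictions on a space with a smooth norm.

\begin{thm}\label{two}
If $X$ has an equivalent G\^ateaux (Fr\'echet) smooth norm, then it has a Lipschitz G\^ateaux (Fr\'echet) smooth two-term kernel, for which the minimizer in Definition~\ref{D} can be chosen strong.
\end{thm}

We store all Borwein--Preiss series in one function by means of trees of nested bumps.
Azagra and Deville \cite{AzaDev01} used nested bumps to obtain a function whose derivatives fill a ball.
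Here a whole function has to be reproduced near a point, and one tree cannot do this at the scales where it branches.
We therefore use two trees which branch at alternate scales and compensate for each other.

\begin{proof}
In finite dimensions, use Theorem~\ref{main} and $x_2:=\bx$.
Assume that $X$ is infinite-dimensional and its norm is smooth.

Let $P$ be the set of all sequences $q=\{a_i\}_{i=0}^\infty\subset\B$, with the complete metric $d(q,q'):=\sum_i2^{-i}\|a_i-a_i'\|$.
Set
$$\Delta_q(h):=\sum_{i=0}^\infty2^{-i-1}\bigl(b(a_i+h)-b(a_i)\bigr),\qquad \ell_q:=\Delta_q'(0).$$
Each $\Delta_q$ is convex, smooth and 1-Lipschitz, and $|\Delta_q-\Delta_{q'}|\le d(q,q')$.
By \v Smulyan's lemma, $q_j\to q$ implies $\ell_{q_j}\to\ell_q$, weak$^*$ in the G\^ateaux case and in norm in the Fr\'echet case.

We are going to construct a Lipschitz smooth kernel $\varphi$ and a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that, for any $q\in P$, there are $u,v\in\B$ with
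\begin{equation}\label{goal}
\varphi(u+h)-\varphi(u)+\varphi(v+h)-\varphi(v)\ge2\Delta_q(h)+\omega(\|h\|)\qquad(h\ne0).
\end{equation}
Then $3\varphi$ is the required kernel.
Indeed, let $f(x_0)\le\inf f+1$.
Theorem~\ref{BP} with the kernel $b$ and $\de_i:=3\cdot2^{-i}$ gives $b(\bx-y_i)\le1/3$, so $q:=\{\bx-y_i\}\in P$.
Moreover, $f(\bx)\le f(x_0)$ and $f(\bx+h)-f(\bx)\ge-6\Delta_q(h)$.
It remains to take $x_1:=\bx-u$ and $x_2:=\bx-v$.

\underline{Scales.}
Let $0<\theta\le10^{-3}$; this number is specified below.
Set
$$\theta_k:=2^{-k}\theta,\qquad r_0:=1/16,\qquad t_k:=\theta_kr_k,\qquad r_{k+1}:=\theta_kt_k\qquad(k\ge0).$$
Fix a nonincreasing $C^1$ function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $|\chi'|\le2$.
Set $\chi_k(h):=\chi(\|h\|/r_k)$, $\zeta_0:=1-\chi_1$ and $\zeta_j:=\chi_j-\chi_{j+1}$ $(j\ge1)$.
The functions $\zeta_j$ form a partition of unity on $X\setminus\{0\}$.
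For $h\ne0$, let $m=m(h)$ be the least nonnegative integer with $\|h\|\ge r_{m+1}$.
Then
\begin{equation}\label{zone}
\zeta_j(h)\ne0\quad\Longrightarrow\quad\|h\|>r_{j+1}\ \mbox{ and }\ j\in\{m,m+1\}.
\end{equation}

Fix $z\in X$ with $\|z\|=1/2$ and define
$$F(x):=8\zeta_0(x)\|x\|+\chi_0(x-z)(1-8\|x\|).$$
This function is smooth and nonnegative.
It equals $1$ on $z+r_0\B$ and $0$ on $r_1\B$, and $F(x)\ge1$ if $\|x\|\ge1/4$.
It satisfies
\begin{equation}\label{root}
F(z+h)-1+F(h)\ge3\zeta_0(h)\|h\|\qquad(h\in X).
\end{equation}
Indeed, if $\|h\|\le1/4$, then $F(z+h)\ge1$ and $F(h)=8\zeta_0(h)\|h\|$.
If $\|h-z\|<1/8$, then $F(z+h)\ge7$.
In the remaining case, $F(h)-1=8\|h\|-1\ge4\|h\|$.

\underline{The trees.}
Choose a dense set $P_0\subset P$ whose cardinality is the density of $X$.
A finite or infinite sequence $q_2,q_3,\ldots$ in $P_0$ is \emph{admissible} if $d(q_j,q_{j+1})\le2^{-j}r_{j+1}$ for all its consecutive elements.
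With such a sequence we associate the functions
$$L_j:=\ell_{q_j},\qquad M_j:=2\Delta_{q_j}-\ell_{q_j}+2^{-j}\|\cdot\|\qquad(j\ge2),$$
and we set $L_0=L_1:=0$ and $M_0=M_1:=3\|\cdot\|$.
A \emph{node of level} $k\ge2$ is an admissible sequence $s=(q_2,\ldots,q_k)$.
There are also two \emph{roots}, of levels $0$ and $1$.
The \emph{parent} of a node of level $k\ge2$ is its truncation to level $k-2$, understood as the corresponding root when $k=2,3$.
Thus the even and the odd levels form two trees.
For a node $s$ of level $k\ge2$, set
$$T_s:=\zeta_{k-1}M_{k-1}+\chi_kL_k-\chi_{k-1}L_{k-2}.$$
This function is smooth, vanishes outside $2r_{k-1}\B$, and equals $L_k-L_{k-2}$ on $r_k\B$.
Multiplying a Lipschitz function vanishing at $0$ by any $\chi_j$ increases its Lipschitz constant at most five times.
Hence $F$ and all $T_s$ are $\Lambda$-Lipschitz, where $\Lambda\ge1$ is an absolute constant, independent of $\theta$.
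We now fix $\theta:=10^{-3}/\Lambda$.
Note that $|T_s|\le2\Lambda r_{k-1}$.

Next we assign a centre $u_s$ to every node.
The roots of levels $0$ and $1$ have centres $z$ and $0$, respectively.
The children of a node $s$ of level $k$ receive centres at distance $t_k$ from $u_s$ and at least $t_k/2$ from each other.
There is enough room: by Riesz's lemma, a maximal $1/2$-separated subset of the unit sphere is linearly dense, so its cardinality is the density of $X$.

For $s$ of level $k\ge2$, let $Q_s:=u_s+2r_{k-1}\B$.
The balls of the children of any node $s$ of level $k\ge0$ lie in $u_s+2t_k\B$.
Consequently, the balls are nested along branches, and distinct balls of level $k+2$ are at least $t_k/4$ apart.
Balls of different parity are at least $1/4$ apart, and all balls are at distance at least $t_1/4$ from $r_2\B$.
Define
$$\varphi(x):=F(x)+\sum_sT_s(x-u_s)+T_*(x)+5\Lambda r_2,\qquad T_*(x):=-5\Lambda r_2\bigl(1-\|x\|^2/r_2^2\bigr)_+^2,$$
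where the sum is over all nodes except the roots.
At each point, at most one term of each level is nonzero, so the series converges uniformly.

\underline{$\varphi$ is a Lipschitz kernel.}
On $r_2\B$, we have $\varphi=T_*+5\Lambda r_2\ge5\Lambda\|\cdot\|^2/r_2$.
The odd levels contribute at most $4\Lambda r_2$ in absolute value.
The even levels contribute at most $4\Lambda r_1\le1$, and only where $F=1$.
Hence $\varphi\ge\Lambda r_2$ outside $r_2\B$, and $\varphi$ is a kernel.

By induction, if $s$ has level $k$, the sum of $F$ and the terms of $s$ and its ancestors is affine on $u_s+r_k\B$, with linear part $L_k$.
Therefore the sum of $F$ and all terms up to a given level coincides locally either with $F$ or with the sum of a 1-Lipschitz affine function and one term.
It is $(\Lambda+1)$-Lipschitz, and so $\varphi$ is Lipschitz.

\underline{The behaviour of $\varphi$ at the end of a branch.}
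Take an infinite admissible sequence $\{q_j\}$ and $e\in\{0,1\}$.
Let $s_k$ $(k=e,e+2,\ldots)$ be the corresponding nodes, and let $u^e$ be the limit of their centres.
Then $\|u^e-u_{s_k}\|\le2t_k$.
Set
$$H_e(h):=F(u_{s_e}+h)-F(u_{s_e})+T_{s_{e+2}}(h)+T_{s_{e+4}}(h)+\cdots.$$
Collecting the terms, we get
\begin{equation}\label{tele}
T_{s_{e+2}}+T_{s_{e+4}}+\cdots=\zeta_{e+1}M_{e+1}+\zeta_{e+2}L_{e+2}+\zeta_{e+3}M_{e+3}+\zeta_{e+4}L_{e+4}+\cdots.
\end{equation}
We claim that, for $h\ne0$ and $m=m(h)$,
\begin{equation}\label{err}
|\varphi(u^e+h)-\varphi(u^e)-H_e(h)|\le2^{-m-4}\|h\|.
\end{equation}

Consider the term of $\varphi$ belonging to $s_k$, with $F$ regarded as the term of the root.
It is affine on $u_{s_k}+r_k\B$.
So its increments by $h$ from $u^e$ and from $u_{s_k}$ coincide if $\|h\|\le r_k/2$.
Otherwise $k\ge m$, and they differ by at most $4\Lambda t_k\le8\Lambda\theta_k\|h\|$.

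All other terms $T_s(\cdot-u_s)$, as well as $T_*$, vanish at $u^e$.
If such a term of level $k+2$ is nonzero at $u^e+h$, then $\|h\|\ge t_k/4$.
In this case $k\ge m$, and the term is bounded by $2\Lambda r_{k+1}\le8\Lambda\theta_k\|h\|$.
Similarly, if $T_*(u^e+h)\ne0$, then $m\le1$ and $|T_*|\le20\Lambda\theta_1\|h\|$.
Summation over $k\ge m$ bounds the total error by $52\Lambda\theta_m\|h\|$, which proves \eqref{err}.

\underline{$\varphi$ is smooth.}
If a point lies in only finitely many balls $Q_s$, the series has only finitely many nonzero terms near it.
Any other point is of the form $u^e$.
The corresponding sequence $\{q_j\}$ converges to some $q\in P$, with $d(q_j,q)\le2^{1-j}r_{j+1}$.
By \eqref{tele}, for small $h\ne0$, the number $H_e(h)$ is a convex combination of numbers $L_j(h)$ and $M_j(h)$ with $\zeta_j(h)\ne0$.
By \eqref{zone}, these indices $j$ tend to infinity as $h\to0$, and
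$$L_j(h)=\ell_{q_j}(h),\qquad M_j(h)=2\Delta_q(h)-\ell_{q_j}(h)+o(\|h\|).$$
Since $\ell_{q_j}\to\ell_q=\Delta_q'(0)$, the function $H_e$ is differentiable at $0$ in the required sense, with derivative $\ell_q$.
By \eqref{err}, so is $\varphi$ at $u^e$.

\underline{Inequality \eqref{goal}.}
Given $q\in P$, choose $q_j\in P_0$ with $d(q_j,q)\le2^{-j-2}r_{j+1}$.
This sequence is admissible.
Whenever $\zeta_j(h)\ne0$, including $j=0,1$, it follows from \eqref{zone} that
$$L_j(h)+M_j(h)\ge2\Delta_q(h)+2^{-j-1}\|h\|\ge2\Delta_q(h)+2^{-m-2}\|h\|.$$
By \eqref{root} and \eqref{tele}, $H_0+H_1\ge\sum_{j\ge0}\zeta_j(L_j+M_j)$.
In view of \eqref{err}, inequality \eqref{goal} holds with $u:=u^0$, $v:=u^1$ and $\omega(\|h\|):=2^{-m(h)-3}\|h\|$.
\end{proof}

\section{Finite Borwein--Preiss variational principle}\label{S5}

The kernel in Theorem~\ref{two} is not convex.
In the Fr\'echet case, a few more terms allow one to keep the conventional form of the perturbation.

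\begin{thm}\label{norm}
If $X$ has a Fr\'echet smooth norm, then it has an equivalent Fr\'echet smooth norm $|\cdot|$ with the following property.
Let $f:X\to\R\cup\{+\infty\}$ be \lsc\ and bounded below, $x_0\in\dom f$, $p>1$, $\eta>0$ and $\de_0,\ldots,\de_4>0$.
Then there exist $\bx,x_1,\ldots,x_4\in X$ such that
\begin{enumerate}
\item $|\bx-x_i|<\eta$ $(i=1,\ldots,4)$;
\item $f(\bx)+\sum_{i=0}^4\de_i|\bx-x_i|^p\le f(x_0)$;
\item $\bx$ is a strong minimizer of $f+\sum_{i=0}^4\de_i|\cdot-x_i|^p$.
\end{enumerate}
\end{thm}

Two of the new terms will dominate the nonlinear part of a Borwein--Preiss series, and the other two will adjust the derivative.
The next two propositions prepare for these tasks.
For a smooth convex function $F$, we write
$$D_F(y,h):=F(y+h)-F(y)-F'(y)(h).$$

\begin{prop}\label{corner}
Let $Y$ be an infinite-dimensional Banach space with a Fr\'echet smooth norm.
There are a convex, 1-Lipschitz, Fr\'echet smooth function $\kappa$ on $Y$ and numbers $c_m>0$ such that, for any numbers $t_m>0$ $(m\in\N)$, some $y\in4\B$ satisfies
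$$D_\kappa(y,h)\ge c_m(\|h\|-t_m)\quad\mbox{for all}\quad h\in Y,\ m\in\N.$$
\end{prop}

\begin{proof}
By the Josefson--Nissenzweig theorem \cite[Chapter~XII]{Die84}, there is a weak$^*$ null sequence of norm one functionals.
The lower limit of its distances to any finite-dimensional subspace of $Y^*$ is at least $1/2$.
So we can choose inductively a subsequence $\{e_j^*\}$ and points $e_j\in3\B$ with
$$e_j^*(e_j)=1,\qquad e_i^*(e_j)=0,\qquad|e_j^*(e_i)|\le1/4\qquad(i<j).$$
Set $\tau_j:=1/(32j)$.

We define nonnegative, convex, Lipschitz, Fr\'echet smooth functions $K_m$, starting from $K_0(y):=\sqrt{1+(\|y\|-4)_+^2}-1$.
Given $K_m$, choose a Lipschitz constant $L=L_m$ for it such that $K_m\le L(1+\|\cdot\|)$, and set
$$G_0(y):=L\sqrt{1+\|y\|^2},\qquad G_j(y):=(32L+8)\Bigl(e_j^*(y)-\frac12\Bigr)+\tau_jK_m\Bigl(\frac{y-e_j}{\tau_j}\Bigr)\quad(j\in\N).$$
The last summand lies between $0$ and $L(4+\|y\|)$.
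Hence $G_j(y)\le G_0(y)-1$ if $e_j^*(y)\le3/8$.
On any ball of radius $1/8$, this holds for all but finitely many $j$.
On $e_j+\B/8$, we have $G_j\ge12L+3\ge G_i+1$ for all $i\ne j$, $i\ge0$.

Let $K_{m+1}(y)$ be the least number $t$ such that
$$\sum_{j=0}^\infty(1+G_j(y)-t)_+^2\le1.$$
This function is convex and Lipschitz, and it majorizes every $G_j$.
Locally, only finitely many summands matter, so it is Fr\'echet smooth by the implicit function theorem.
It equals $G_j$ on $e_j+\B/8$.

For $\sigma=(j_1,j_2,\ldots)\in\N^\N$, set $y_\sigma:=e_{j_1}+\tau_{j_1}e_{j_2}+\tau_{j_1}\tau_{j_2}e_{j_3}+\cdots\in4\B$.
With $\sigma':=(j_2,j_3,\ldots)$, we have $y_\sigma=e_{j_1}+\tau_{j_1}y_{\sigma'}\in e_{j_1}+\B/8$.
Thus $G_{j_1}$ touches $K_{m+1}$ from below at $y_\sigma$, and
$$D_{K_{m+1}}(y_\sigma,h)\ge\tau_{j_1}D_{K_m}(y_{\sigma'},h/\tau_{j_1}).$$
Since $D_{K_0}(y,h)\ge\|h\|-9$ for $y\in4\B$, induction gives $D_{K_m}(y_\sigma,h)\ge\|h\|-9\tau_{j_1}\cdots\tau_{j_m}$.
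Take $c_m:=2^{-m}/L_m$ and $\kappa:=\sum_{m\in\N}c_mK_m$.
Given $\{t_m\}$, choose $\sigma$ with $9\tau_{j_m}\le t_m$ for all $m$.
\end{proof}

\begin{prop}\label{resid}
Let $Y$ be a Banach space with a Fr\'echet smooth norm.
There is a convex, 1-Lipschitz, Fr\'echet smooth function $\psi$ on $Y$ such that $\psi'(\B)$ contains a residual subset of $V:=\{y^*\mid\|y^*\|<1/2\}$.
\end{prop}

\begin{proof}
For $m,n\in\N$, let $S_{mn}$ consist of all $u\in\B$ such that
$$b(u+h)+b(u-h)-2b(u)\le1/(mn)\quad\mbox{whenever}\quad\|h\|\le1/n.$$
For each $m$, these sets cover $\B$.
Choose a maximal set $U_{mn}\subset S_{mn}$ whose points have gradients $b'(u)$ more than $6/m$ apart.
Let $I$ be the set of triples $i=(m,n,u)$ with $u\in U_{mn}$, and write $m_i:=m$, $u_i:=u$ and $\eta_i:=1/(mn)$.
The triples with the same $m$ and $n$ form a \emph{block}.
For $y^*\in\B^*$, set
$$\alpha_i(y^*):=\eta_i+y^*(u_i)-b(u_i)-b^*(y^*)\le\eta_i.$$
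If $\alpha_i(y^*)\ge-\eta_i$, then $y^*\in\partial_{2\eta_i}b(u_i)$, and testing with $\|h\|=1/n$ gives $\|y^*-b'(u_i)\|\le3/m$.
Hence
\begin{equation}\label{block}
\mbox{each block contains at most one $i$ with }\alpha_i(y^*)\ge-\eta_i.
\end{equation}

Let $W$ be the set of nonnegative $\la\in\ell_1(I)$ with $\sum_{m_i\le k}\la_i\le1-2^{-k}$ for all $k\in\N$.
The function $\pi(t,y):=\sqrt{t^2+\|y\|^2}-t$ is sublinear and equals $tb(y/t)$ for $t>0$.
Define
$$J(y,\la):=\pi\Bigl(1-\|\la\|_1,\ y-\sum_i\la_iu_i\Bigr)+\sum_i\la_i(b(u_i)-\eta_i),\qquad\psi(y):=\inf_{\la\in W}J(y,\la).$$
The function $J$ is continuous, jointly convex, bounded below and 1-Lipschitz in $y$.
So $\psi$ is convex and 1-Lipschitz.
For $y^*\in\B^*$, the conjugate of $J(\cdot,\la)$ equals $b^*(y^*)+\sum_i\la_i\alpha_i(y^*)$, and therefore
\begin{equation}\label{conj}
\psi^*(y^*)=b^*(y^*)+\sup_{\la\in W}\sum_i\la_i\alpha_i(y^*).
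\end{equation}

\underline{The infimum is attained.}
Fix $y$, $y^*\in\partial\psi(y)$ and a minimizing sequence $\{\la^\nu\}$.
It is a maximizing sequence in \eqref{conj}.
Decreasing coordinates preserves membership in $W$.
So, in each block, the total weight of the indices with $\alpha_i(y^*)<-\eta_i$ tends to $0$.
By \eqref{block}, we can pass to a subsequence which converges in $\ell_1$ on each block to some $\la\in W$.
Then $\tilde\la^\nu:=\min\{\la^\nu,\la\}\to\la$ in $\ell_1(I)$.
By the sublinearity of $\pi$,
$$J(y,\tilde\la^\nu)\le J(y,\la^\nu)+\sum_i(\la_i^\nu-\tilde\la_i^\nu)\eta_i.$$
The last sum tends to $0$, because $\eta_i$ exceeds a given positive number on only finitely many blocks.
Hence $J(y,\la)=\psi(y)$.

\underline{Smoothness.}
If $\|\la\|_1<1$, then $J(\cdot,\la)$ is a Fr\'echet smooth majorant touching the convex function $\psi$ at $y$.
So $\psi$ is Fr\'echet differentiable at $y$.
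If $\|\la\|_1=1$, then $\la_i>0$ for indices $i=(m,n,u)$ with arbitrarily large $m$.
For such an index and $0<t:=n\|h\|\le\la_i$, decreasing $\la_i$ by $t$ gives
$$\psi(y\pm h)\le\psi(y)+t\bigl(b(u\pm h/t)-b(u)+\eta_i\bigr).$$
Thus $\psi(y+h)+\psi(y-h)-2\psi(y)\le3\|h\|/m$ for small $h$, and the conclusion is the same.

\underline{The range of $\psi'$.}
The sets $O_k:=\{y^*\in V\mid\alpha_i(y^*)>0\mbox{ for some $i$ with }m_i\ge k\}$ are open.
Each $O_k$ contains all gradients $b'(u_i)\in V$ with $m_i\ge k$.
It is therefore dense in $V$, by the Bishop--Phelps theorem and the maximality of $U_{mn}$.
Let $y^*\in\bigcap_kO_k$.
By \eqref{block}, the maximum $A_k:=\max_{m_i\ge k}\alpha_i(y^*)$ is attained at some $i_k$, and $A_k\downarrow0$.
For any $\la\in W$,
$$\sum_i\la_i\alpha_i(y^*)\le\sum_k(A_k-A_{k+1})\sum_{m_i\le k}\la_i\le\sum_k(A_k-A_{k+1})(1-2^{-k})=\sum_k2^{-k}A_k.$$
Equality holds for $\la:=\sum_k2^{-k}\mathbf1_{\{i_k\}}\in W$.
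For this $\la$ and $y:=\sum_k2^{-k}u_{i_k}\in\B$, formula \eqref{conj} gives $y^*(y)-J(y,\la)=\psi^*(y^*)$.
Hence $y^*=\psi'(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{norm}]
In finite dimensions, let $\bx$ minimize $f+\de_0\|\cdot-x_0\|^p$ and take $x_1=\cdots=x_4:=\bx$.
Assume that $X$ is infinite-dimensional.

\underline{The norm.}
By Auerbach's lemma, there are biorthogonal norm one vectors $a_i$ and functionals $a_i^*$ $(i=1,2,3)$.
Set $Y_i:=\ker a_i^*$ and $P_ix:=x-a_i^*(x)a_i$.
Apply Proposition~\ref{corner} on $Y_1$ and $Y_2$, and Proposition~\ref{resid} on $Y_3$.
Halving the resulting functions and subtracting constants, we obtain $1/2$-Lipschitz functions $k_i$ on $Y_i$ with $k_i(0)=0$.
Define the 2-Lipschitz functions $q_i:=a_i^*+k_i\circ P_i$ and
$$\Phi(x):=(\|x\|-200)_+^2+\sum_{i=1}^3\bigl((q_i(x)-99)_+^2+(q_i(-x)-99)_+^2\bigr).$$
The function $\Phi$ is even, convex, coercive and Fr\'echet smooth, and it vanishes on $\B$.
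So $\{\Phi\le1\}$ is the unit ball of an equivalent norm $|\cdot|\le\|\cdot\|$, which is Fr\'echet smooth by the implicit function theorem.

Let $y\in Y_i$, $\|y\|\le4$ and $z:=y+(100-k_i(y))a_i$.
Then $q_i(z)=100$ and $\|z-100a_i\|\le6$.
The other five numbers $q_j(\pm z)$ are at most $62$, so $|z|=1$.
Set $\xi:=q_i'(z)=a_i^*+k_i'(y)\circ P_i$; we have $96\le\xi(z)\le104$.
Since $q_i\le100$ on the new unit ball,
\begin{equation}\label{supp}
\xi(x-z)+D_{k_i}(y,P_i(x-z))\le0\quad\mbox{whenever}\quad|x|\le1.
\end{equation}
In particular, $\xi$ attains its norm at $z$, and $z^*:=\xi/\xi(z)$ is the derivative of $|\cdot|$ at $z$.

\underline{Norm attaining functionals.}
The mapping $(t,y^*)\mapsto t(a_3^*+y^*\circ P_3)$ is a homeomorphism of $(0,\infty)\times Y_3^*$ onto an open half-space of $X^*$.
By Proposition~\ref{resid}, the functionals attaining their new norm are therefore residual in some open ball $U$.
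For small $x^*$, the balls $U$ and $U+x^*$ intersect.
By Baire's theorem, $x^*$ is then a difference of two norm attaining elements of $U$.
By homogeneity, there is a constant $C$ such that
\begin{equation}\label{NA}
\mbox{every $x^*$ is a sum of two norm attaining functionals of norms at most $C|x^*|$.}
\end{equation}

\underline{Growth of the norm.}
Given numbers $0<t_m\le1/18$, choose points $y\in Y_1$ and $y\in Y_2$ by Proposition~\ref{corner}; we can use the same constants $c_m$ for both spaces.
Let $z_1$ and $z_2$ be the corresponding points $z$, and set
$$E_i(h):=|z_i+h|-1-z_i^*(h)\ge0,\qquad E:=E_1+E_2.$$
Put $\nu:=|z_i+h|$ and $w:=z_i+h-\nu z_i$, so that $z_i^*(w)=-E_i(h)$.
Condition \eqref{supp} with $x:=(z_i+h)/\nu$ gives
$$\frac{c_m}2\bigl(\|P_iw\|-\nu t_m\bigr)\le104E_i(h);$$
this is trivial if $\nu=0$.
Since $|a_i^*(w)|\le104E_i(h)+\|P_iw\|/2$, it follows that
$$d(h,\R z_i)\le\|w\|\le104(1+3/c_m)E_i(h)+\tfrac32t_m(1+\|h\|),$$
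where distances refer to the original norm.
The vectors $z_i/100$ are within $0.06$ of the biorthogonal vectors $a_i$, so $\|h\|\le3d(h,\R z_1)+3d(h,\R z_2)$.
Hence
$$\|h\|/2-9t_m\le312(1+3/c_m)E(h).$$
Set $\ga_m:=(1248(1+3/c_m))^{-1}$.
Taking $t_m:=\min\{s_m/36,1/18\}$, we see that, for any numbers $s_m>0$, the points $z_1$ and $z_2$ can be chosen so that
\begin{equation}\label{growth}
E(h)\ge\ga_m\|h\|\quad\mbox{whenever}\quad\|h\|\ge s_m.
\end{equation}
The numbers $\ga_m$ do not depend on $\{s_m\}$.

\underline{The centres.}
Set $f_0:=f+\de_0|\cdot-x_0|^p$.
If $x_0$ minimizes $f_0$, take all points equal to $x_0$.
Otherwise fix $x'$ with $f_0(x')<f(x_0)$, and let $L>0$.
Apply Theorem~\ref{BP} to $f_0$ at $x'$, with the kernel $b$ and weights of sum $L$.
We obtain a point $\bx$ and a convex, 1-Lipschitz, Fr\'echet smooth function $\Delta$ with $\Delta(0)=0$ such that
\begin{equation}\label{f0}
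f_0(\bx)\le f_0(x'),\qquad f_0(\bx+h)-f_0(\bx)\ge-L\Delta(h)\quad(h\in X).
\end{equation}
Set $M:=4/\ga_1$.
Choose $s_m\downarrow0$ such that $D_\Delta(0,h)\le M\ga_{m+1}\|h\|/2$ for $\|h\|<s_m$, and then choose $z_1$ and $z_2$ satisfying \eqref{growth}.
For $h\ne0$, consider the least $m$ with $\|h\|\ge s_m$.
Using $D_\Delta(0,h)\le2\|h\|$ when $m=1$, we get
$$D_\Delta(0,h)\le M\ga_m\|h\|/2\le ME(h)/2.$$

For $i=1,2$, define $r_i>0$ by $p\de_ir_i^{p-1}=ML$, and set $v_i:=r_iz_i$.
If $L$ is small, then $r_i\le1$, and convexity yields
$$\de_i(|v_i+h|^p-|v_i|^p)\ge ML\bigl(z_i^*(h)+r_iE_i(h/r_i)\bigr)\ge ML\bigl(z_i^*(h)+E_i(h)\bigr).$$
Use \eqref{NA} to write $L(\Delta'(0)-Mz_1^*-Mz_2^*)=x_3^*+x_4^*$.
For $i=3,4$, the norm attaining functional $x_i^*$ is the derivative of $\de_i|\cdot|^p$ at a point $v_i$ with $p\de_i|v_i|^{p-1}=|x_i^*|$.
Adding the four estimates, we arrive at
$$\sum_{i=1}^4\de_i(|v_i+h|^p-|v_i|^p)\ge L\Delta'(0)(h)+MLE(h)\ge L\Delta(h)+\frac{ML}2E(h).$$
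Together with \eqref{f0} and \eqref{growth}, this proves (iii) for $x_i:=\bx-v_i$.
Finally, $|v_i|^{p-1}\le C'L$, where $C'$ depends only on the norms, $p$ and the weights.
Since $f_0(\bx)\le f_0(x')<f(x_0)$, claims (i) and (ii) hold when $L$ is sufficiently small.
\end{proof}

\section{Comments and Corollaries}\label{S6}

Denote by $N_G(X)$ and $N_F(X)$ the least $N$ for which $X$ has a G\^ateaux smooth and a Fr\'echet smooth $N$-term kernel, respectively.
Theorems~\ref{main}, \ref{converse} and \ref{two} determine these numbers.

\begin{cor}\label{count}
\begin{enumerate}
\item If $X$ has an equivalent G\^ateaux smooth norm, then $N_G(X)=1$ when $X$ is a subspace of a WCG space, and $N_G(X)=2$ otherwise.
\item If $X$ has an equivalent Fr\'echet smooth norm, then $N_F(X)=1$ when $X$ is reflexive, and $N_F(X)=2$ otherwise.
\end{enumerate}
\end{cor}

For instance, $N_G=1$ for $c_0$, $C[0,1]$ and $L_1[0,1]$, while $N_F(c_0)=2$.
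The space $C[0,\omega_1]$ has a Fr\'echet smooth renorming but is not a subspace of a WCG space (cf.\ \cite[Chapter~VII]{DevGodZiz93}), so both numbers equal two.

The next statement is a finite counterpart of the vector principle in \cite{KruPluSea2}.
Its proof uses the Gerstewitz scalarization (cf.\ \cite{GopRiaTamZal03}).

\begin{cor}\label{vector}
Let $Y\ne\{0\}$ be a normed space, $C\subset Y$ a pointed closed convex cone, $\bc\in\Int C$ and $r:=d(\bc,Y\setminus C)$.
Let $f:X\to Y$ be such that $\{x\mid y-f(x)\in C\}$ is closed for each $y\in Y$.
Suppose that $\ep,\la>0$ and that $x_0$ is $\ep$-minimal in the sense of \cite{KruPluSea2}:
$$f(X)\cap(f(x_0)-C)\subset f(x_0)+C+\ep\B.$$
Let $\varphi$ be the one-term kernel from Theorem~\ref{main} $(N=1)$ or the two-term kernel from Theorem~\ref{two} $(N=2)$.
Then there exist $\bx,x_1,\ldots,x_N\in X$ such that, with $g:=(\ep/r)\sum_{i=1}^N\varphi((\cdot-x_i)/\la)$,
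\begin{enumerate}
\item $\|\bx-x_i\|\le\la$ $(i=0,\ldots,N)$;
\item $f(x_0)-f(\bx)\in C$;
\item $f(\bx)+g(\bx)\bc-f(x)-g(x)\bc\notin C$ for all $x\ne\bx$.
\end{enumerate}
\end{cor}

\begin{proof}
The function $\tilde f(x):=\min\{t\in\R\mid f(x_0)+t\bc-f(x)\in C\}$ is finite and \lsc, and $\tilde f(x_0)=0$.
If $t:=\tilde f(x)<0$, then $\ep$-minimality gives $t\bc-\ep y\in C$ for some $y\in\B$.
Adding $(\ep/r)\bc+\ep y\in C$, we get $(t+\ep/r)\bc\in C$.
Hence $\tilde f\ge-\ep/r$.
The scalar principle provides points satisfying (i) such that $\tilde f(\bx)\le0$ and $\bx$ is the only minimizer of $\tilde f+g$.
The inequality gives (ii).
If (iii) fails at $x$, then $\tilde f(x)+g(x)\le\tilde f(\bx)+g(\bx)$, which forces $x=\bx$.
\end{proof}

Applying Theorem~\ref{norm} to $\tilde f$ gives (iii) with $g=\sum_{i=0}^4\de_i|\cdot-x_i|^p$, together with $f(x_0)-f(\bx)-g(\bx)\bc\in C$.

\begin{rem}\label{R}
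1. The centre $x_1$ in Theorem~\ref{main} cannot in general be taken equal to $\bx$.
For $f(x)=e^x$ on $\R$ and a smooth kernel, this would imply $f'(\bx)=0$.
The same example, with $\rho(x,y)=|x-y|^2$, contradicts the assertion that $\bx$ minimizes $f+\de_0\rho(\cdot,\bx)$ for an arbitrary gauge-type function.
That assertion is the case $N=1$ of \cite[(24)]{KruPluSea1} and of its vector analogue in \cite{KruPluSea2}; it also appears in \cite[Theorem~4.1]{BooChaKum25}.
In those proofs, a point outside the $m$th nested set need violate its defining inequality only for the first such $m$.
The principle with infinitely many positive weights, which is the only one used here, remains valid.
So does the finite principle under the triangle inequality.
However, no smooth kernel satisfies that inequality, since it would give $\varphi(x)\le n\varphi(x/n)\to0$.

2. In a separable space, there is an explicit kernel if the minimum is not required to be strong.
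Let $T:\ell_2\to X$ be compact with dense range, and set
$$\varphi(x):=\min_{h\in\ell_2}\bigl(\|x-Th\|+\|h\|^2/2\bigr).$$
Its conjugate $\|T^*x^*\|^2/2$ is strictly convex on its domain $\B^*$, so $\varphi$ is G\^ateaux smooth.
Let $f$ be proper, \lsc\ and bounded below.
By the compactness of $T$, the infimum $G(y):=\inf_h(f(y+Th)+\|h\|^2/2)$ is attained and $G$ is \lsc.
The Ekeland principle gives a point $x_1$ minimizing $G+\|\cdot-x_1\|$.
If $\bar h$ realizes $G(x_1)$ and $\bx:=x_1+T\bar h$, then, for all $x$,
$$f(x)+\varphi(x-x_1)\ge\inf_h\bigl(G(x-Th)+\|x-Th-x_1\|\bigr)\ge G(x_1)\ge f(\bx)+\varphi(\bx-x_1).$$

3. The renorming in Theorem~\ref{norm} is necessary.
The space $c_0$ has a Fr\'echet smooth norm which, away from the origin, depends locally on finitely many coordinates \cite[Chapter~V]{DevGodZiz93}.
For this norm and $p>1$, all derivatives of a finite sum $\sum_i\de_i\|\cdot-x_i\|^p$ are finitely supported.
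If $x^*\in\ell_1$ has infinite support, then $x^*+\|\cdot\|^p$ has no minimizer after any such perturbation.

4. The numbers in Corollary~\ref{count} are exact.
We do not claim that the number of terms in Theorem~\ref{norm} is optimal, and we do not know whether the kernel in Theorem~\ref{two} can always be chosen convex.
\end{rem}

\end{document}
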